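# Quantum Learning Advantage Under Symmetric Pooling, and Its Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nguyen, Kieferová and Abbas used a permutation-invariant class of graph functions to separate quantum statistical queries (QSQ) from classical ones (SQ). Their functions apply one Boolean encoder to each row of the input and return the parity of the results. We ask how far the advantage extends when the encoder and the readout are changed, and we prove three results.

(i) The advantage is generic. Let $\mathcal F$ be any finite class of one-bit encoders with bounded bias and constant separation. Pool $k\ge C\log|\mathcal F|$ items with any symmetric readout of constant variance. Then $O(\log|\mathcal F|)$ quantum queries of tolerance $\Omega(1/\sqrt{\log|\mathcal F|})$ identify the encoder. Exponentially large classes of balanced, nearly orthogonal encoders remain classically hard.

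(ii) For a class of balanced quadratic encoders on $n+1$ bits, the admissible tolerance is half the Fourier weight of the readout above level about $n$. For majority on $k\ge 8n^2$ items, the query complexity jumps from $O(n^2)$ to $2^{\Omega(n)}$ at tolerance $(1+o(1))\sqrt{2/(\pi^3n)}$.

(iii) For these encoders and $Cn\le k\le\mathrm{poly}(n)$, the only primitive groups that guarantee an exponential advantage for all invariant readouts of variance at least $3/4$ are $S_k$ and $A_k$.

## 1 Introduction

A standard way to build a permutation-invariant model is to apply one *encoder* $f$ to each of $k$ items and combine the outputs with a symmetric *readout* $R$:
$$g_f(x_1,\dots,x_k)=R\big(f(x_1),\dots,f(x_k)\big).\tag{1}$$
Deep Sets [5] and the pooling layers of graph neural networks have this form. Kiani et al. [4] showed that such symmetry does not remove hardness in Kearns's statistical query model [2]. One of their hard classes consists of parities of the degree counts of a random directed graph. It is an instance of (1): the items are the rows of the adjacency matrix, $f$ depends on the row sum, and $R$ is parity.

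Nguyen, Kieferová and Abbas [1] studied that class in the quantum statistical query model of [3]. They treat the target as a parity of known features and use Fourier sampling to argue for an exponential advantage at every tolerance below $1/2$. Parities are already easy in the QSQ model without any symmetry [3], which leaves a question:

> *Is permutation-invariant pooling itself a source of quantum advantage, and at what tolerance does that advantage end?*

Without pooling, quadratic polynomials already need exponentially many quantum statistical queries, as shown by Arunachalam, Havlíček and Schatzki [6]. Nietner [7] studied a stronger oracle that measures several copies of a state at once. Our starting point is that pooling supplies those copies: one quantum example of $g_f$ contains a random number of exact copies of a state encoding $f$. That number is distributed according to the Fourier spectrum of $R$.

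### 1.1 Our results

Write $R\circ\mathcal F=\{g_f:f\in\mathcal F\}$, and let $W^{\ge t}(R)$ be the Fourier weight of $R$ on levels at least $t$. All encoders output one bit.

**A generic separation.** The advantage needs no algebraic structure in the encoder or the readout.

**Theorem 1** (Informal; see Theorems 4 and 5 and Corollary 1). *Suppose the encoders in $\mathcal F$ have biases bounded away from $0$ and $1$, and lie at constant distance from each other and from each other's complements. Let $R$ be symmetric with constant variance, and let $k\ge C\log|\mathcal F|$. Then $O(\log|\mathcal F|)$ quantum queries of tolerance $\Omega(1/\sqrt{\log|\mathcal F|})$ identify $f$. If $\mathcal F$ contains exponentially many balanced encoders with exponentially small correlations, classical learners need exponentially many queries at inverse-polynomial tolerance.*

For majority and balanced encoders, the distance assumption can be dropped by allowing a small constant error. These bounds count queries, and the observables need not be efficient.

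**A sharp tolerance threshold.** Let $\mathcal Q_n$ consist of the encoders $f(b,z)=b+q(z)$ on $\mathbb F_2\times\mathbb F_2^n$, where $q$ has degree at most two and $q(0)=0$.

**Theorem 2** (Informal; see Theorem 7 and Corollary 2). *For every readout $R$ and $1\le m\le n$, the class $R\circ\mathcal Q_n$ is learnable with $O(n^2)$ efficient quantum queries if*
$$\tau<\tfrac12(1-2^{-m})\,W^{\ge n+m}(R).$$
*It requires $\Omega(\eta^22^m)$ quantum queries if $\eta>0$ and*
$$\tau\ge\tfrac12W^{>n-m}(R)+\eta .$$
*For majority with odd $k\ge8n^2$, the two bounds meet at $\tau=(1+o(1))\sqrt{2/(\pi^3n)}$.*

The same lower-bound method shows that the square root in the tolerance $1/\sqrt{\log|\mathcal F|}$ is optimal for majority (Corollary 3).

**Which symmetries suffice.** Finally, we let the readout be invariant under a smaller group.

**Theorem 3** (Informal; see Theorem 8). *Let $G\le S_k$ be primitive, with $Cn\le k\le\mathrm{poly}(n)$, and consider $G$-invariant readouts $R$ of variance at least $3/4$. If $G$ is $S_k$ or $A_k$, every such $R\circ\mathcal Q_n$ is efficiently QSQ learnable. Otherwise, some such class needs $2^{\Omega(n)}$ quantum queries at every inverse-polynomial tolerance.*

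## 2 Background

### 2.1 Notation

Items are drawn independently from a known distribution $\mathcal D$ on a finite set $\Sigma$. An encoder is a map $f:\Sigma\to\{0,1\}$ with bias $p_f=\Pr[f=1]\in(0,1)$. It is *balanced* if $p_f=1/2$. We measure distance up to complementation:
$$\operatorname{dist}(f,h)=\min\{\Pr[f\ne h],\Pr[f=h]\}.$$

A readout is a map $R:\{0,1\}^k\to\{\pm1\}$. With $\chi_p(y)=(p-y)/\sqrt{p(1-p)}$, its $p$-biased Fourier expansion and tail weights are
$$R(y)=\sum_{T\subseteq[k]}\widehat R_p(T)\prod_{i\in T}\chi_p(y_i),\qquad W_p^{\ge t}(R)=\sum_{|T|\ge t}\widehat R_p(T)^2 .$$
We write $W^{>j}=W^{\ge j+1}$ and omit $p$ when it equals $1/2$. The vectors
$$|u\rangle=\sum_x\sqrt{\mathcal D(x)}\,|x\rangle,\qquad|\phi_f\rangle=\sum_x\sqrt{\mathcal D(x)}\,\chi_{p_f}(f(x))\,|x\rangle$$
are orthonormal. Set
$$\lambda(\mathcal F)=\big\|\mathbb E_{f\in\mathcal F}|\phi_f\rangle\langle\phi_f|\big\|.$$
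By Gershgorin's theorem, $\lambda(\mathcal F)\le 1/|\mathcal F|+\max_{f\ne h}|\langle\phi_f|\phi_h\rangle|$.

### 2.2 The statistical query models

For a target $g:\Sigma^k\to\{\pm1\}$, a $\mathsf{Stat}(\tau)$ query is a function $\varphi(x,y)\in[-1,1]$. Its answer is any number within $\tau$ of $\mathbb E\,\varphi(x,g(x))$.

A $\mathsf{Qstat}(\tau)$ query is a Hermitian operator $O$ with $\|O\|\le1$. Its answer is any number within $\tau$ of $\langle\psi_g|O|\psi_g\rangle$, where
$$|\psi_g\rangle=\sum_x\sqrt{\mathcal D^k(x)}\,|x\rangle\,\big|\tfrac{1-g(x)}2\big\rangle .$$
Every measurement procedure with output in $[-1,1]$ defines such an operator.

A learner must succeed with probability at least $2/3$ for every target and every valid oracle. For balanced $\mathcal F$, the best constant hypothesis has error $\varepsilon_0=(1-|\widehat R(\emptyset)|)/2$. We say that an algorithm *weakly learns* $R\circ\mathcal F$ if it outputs a Boolean hypothesis of error at most $\varepsilon_0-\sqrt{\lambda(\mathcal F)}$. All our quantum lower bounds have $\lambda=2^{-n}$, so they rule out even an exponentially small improvement over a constant hypothesis.

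We use the following standard argument; compare [2, 6, 7].

**Lemma 1** (Default answers). *Suppose each query has a default answer that is valid for all but a $\delta$ fraction of the targets. Suppose also that each hypothesis is acceptable for at most a quarter of the targets. Then learning requires at least $5/(12\delta)$ queries.*

*Proof.* Let the oracle give the default answer whenever it is valid. Fix the randomness of a $Q$-query learner. For all but a $Q\delta$ fraction of the targets, it sees only default answers and outputs one fixed hypothesis. Hence $2/3\le Q\delta+1/4$. ∎

## 3 Main Results

Section 3.1 gives the generic separation. Section 3.2 proves the lower bound and locates the tolerance threshold. Section 3.3 treats smaller symmetry groups. Every proof sketch is completed in the appendix.

### 3.1 Learning pooled functions with arbitrary encoders

We first check that pooling preserves the correlation-based classical lower bound.

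**Theorem 4** (Classical hardness). *If $\mathcal F$ is balanced and $R$ is any readout, weakly learning $R\circ\mathcal F$ requires $\Omega(\tau^2/\lambda(\mathcal F))$ queries to $\mathsf{Stat}(\tau)$.*

*Proof.* Let $\Gamma$ be the Gram matrix of the vectors $\phi_f$, so $\|\Gamma\|=|\mathcal F|\lambda$. The functions $g_f-\widehat R(\emptyset)$ have Gram matrix $\sum_{T\ne\emptyset}\widehat R(T)^2\,\Gamma^{\circ|T|}$, where $\circ$ is the entrywise product. The Schur product theorem gives $(\|\Gamma\|I-\Gamma)\circ\Gamma^{\circ(t-1)}\succeq0$, so $\Gamma^{\circ t}\preceq\|\Gamma\|I$ for $t\ge1$. Hence every $h:\Sigma^k\to[-1,1]$ satisfies
$$\mathbb E_f\,\big\langle h,\;g_f-\widehat R(\emptyset)\big\rangle^2\le\lambda.\tag{2}$$

An acceptable hypothesis has $\langle h,g_f-\widehat R(\emptyset)\rangle\ge2\sqrt\lambda$. By (2), this holds for at most a quarter of the targets. A query can be written as $a(x)+y\,h(x)$ with $|h|\le1$. By (2) again, the default answer $\mathbb Ea+\widehat R(\emptyset)\mathbb Eh$ is invalid for at most a $\lambda/\tau^2$ fraction. Apply Lemma 1. ∎

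The quantum learner uses Fourier sampling at the level of whole items. Montanaro and Shao [8] used Fourier samples of majority to find its relevant variables. Here we use the state left after the sample has been drawn.

**Lemma 2** (Copies from one example). *Measure the label of $|\psi_{g_f}\rangle$ in the basis $|\pm\rangle$, and measure each item with $\{|u\rangle\langle u|,\,I-|u\rangle\langle u|\}$. With probability $\widehat R_{p_f}(T)^2/2$, the label is $|-\rangle$ and $T$ is the set of items giving the second outcome. Those items are then exactly in the state $|\phi_f\rangle^{\otimes|T|}$.*

*Proof.* On input $x$, the label register holds $(|+\rangle+g_f(x)|-\rangle)/\sqrt2$. Expanding $R$ gives
$$|\psi_{g_f}\rangle=\frac1{\sqrt2}|u\rangle^{\otimes k}|+\rangle+\frac1{\sqrt2}\sum_T\widehat R_{p_f}(T)\,|\phi_f\rangle^{\otimes T}|u\rangle^{\otimes[k]\setminus T}|-\rangle.\tag{3}$$
The claim follows because $\phi_f\perp u$. ∎

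**Theorem 5** (Quantum guarantee). *Let $\mathcal F$ be a finite class of at least two encoders. Let $0<\gamma<1/2$ and $t=\lceil(384/\gamma)\ln(128|\mathcal F|/\gamma)\rceil$. There is an algorithm, independent of $R$, that makes $O(\gamma^{-1}\log|\mathcal F|)$ nonadaptive queries to $\mathsf{Qstat}(\tau)$ and has the following guarantee. If the target is $g_f$ and $\tau<W_{p_f}^{\ge t}(R)/4$, then with probability at least $0.9$ it returns $f'\in\mathcal F$ with $\operatorname{dist}(f,f')\le\gamma$.*

*Proof sketch.* When Lemma 2 yields at least $t$ copies, the observable uses them to compute an estimate $h$ of $f$. It reports $(-1)^{h(x)+h(x')}$ for a pair chosen by the learner. For most pairs, the sign of the oracle's answer reveals $f(x)\oplus f(x')$, and these bits determine $f$ approximately. See Appendix A.1. ∎

Symmetry enters by forcing the Fourier tail to be large.

**Lemma 3** (Tails of symmetric functions). *There is an absolute constant $c>0$ with the following property. Let $R$ be symmetric, with $p$-biased variance at least $v>0$. If $t\ge1$ is an integer and $kp(1-p)\ge10^5t/v^2$, then*
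$$W_p^{\ge t}(R)\ge c\,v^{5/2}/\sqrt t .$$

The tail theorems of Bourgain [12] and of Kindler, Kirshner and O'Donnell [13] give bounds of this kind when influences are exponentially small in $t$. We need $t$ up to order $k$. The proof, in Appendix A.2, extends to blocks of coordinates a cancellation argument that O'Donnell, Wright and Zhou [14] used for derivatives of symmetric functions.

**Corollary 1.** *Let $\mathcal F$ be a finite class of at least two encoders.*

*(a) Fix $\alpha,v>0$ and $0<\gamma<1/2$. Suppose all biases lie in $[\alpha,1-\alpha]$ and distinct encoders have distance greater than $\gamma$. Suppose $R$ is symmetric and the target has variance at least $v$. If $k\ge C_{\alpha,v,\gamma}\log|\mathcal F|$, then $O(\log|\mathcal F|)$ quantum queries of tolerance $\Omega(1/\sqrt{\log|\mathcal F|})$ identify $f$.*

*(b) Let $\mathcal F$ be balanced, let $0<\varepsilon<1/4$, and let $k\ge C\varepsilon^{-2}\log(|\mathcal F|/\varepsilon)$ be odd. Then $\mathrm{Maj}_k\circ\mathcal F$ is learnable to error $\varepsilon$ with $O(\varepsilon^{-2}\log|\mathcal F|)$ quantum queries of tolerance $\Omega\big(\varepsilon/\sqrt{\log(|\mathcal F|/\varepsilon)}\big)$.*

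*Proof.* Part (a) combines Theorem 5 and Lemma 3.

For (b), apply the same two results with $\gamma$ a small multiple of $\varepsilon^2$. If balanced encoders $f,f'$ disagree with probability $d$, then $f'(x)$ is distributed as $f(x)$ flipped independently with probability $d$. Majority has noise sensitivity $O(\sqrt d)$ at flip rate $d$ [16, §5.5]. Since majority is odd, one of $\pm g_{f'}$ has error at most $\varepsilon$. One correlation query determines the sign. ∎

For example, (b) applies to all balanced circuits of a given polynomial size.

**Remark 1** (Exact learning needs separation). Theorem 5 of [1] asserts exact learning of all degree-count parities at constant tolerance. It cannot hold as stated. The parity of the number of vertices of out-degree zero differs from the zero function with probability at most $n2^{-n}$. The two example states are therefore within trace distance $\sqrt{2n2^{-n}}$. We do not use that theorem.

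### 3.2 Limits on the tolerance

Our hard classes are linear families. Let $Z$ have $2^n$ elements and let $\Phi:Z\to\mathbb F_2^d$ be injective. On $\Sigma=\mathbb F_2\times Z$ with the uniform distribution, define
$$\mathcal F_\Phi=\{f_q(b,z)=b+q\cdot\Phi(z):q\in\mathbb F_2^d\}.$$
These encoders are balanced. Injectivity gives $\mathbb E_q|\phi_{f_q}\rangle\langle\phi_{f_q}|=|-\rangle\langle-|\otimes I/2^n$, so $\lambda(\mathcal F_\Phi)=2^{-n}$.

Let the *length* $\ell(s)$ be the least number of vectors $\Phi(z)$ that sum to $s$. Thus $\ell(0)=0$, and $\ell(s)=\infty$ if no such sum exists. For independent uniform $z_i$, put
$$\beta_j=\sup_{t\ge0,\;e\ne0}\ \Pr\Big[\ell\big(e+\Phi(z_1)+\dots+\Phi(z_t)\big)\le\min(t,j)\Big].$$

**Theorem 6** (Lower bound above the tail weight). *Let $R$ be any readout, $j\ge0$ an integer, and $\eta>0$. If $\tau\ge W^{>j}(R)/2+\eta$, then weakly learning $R\circ\mathcal F_\Phi$ requires at least $\eta^2/(10\beta_j)$ queries to $\mathsf{Qstat}(\tau)$.*

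*Proof.* Write the label and the qubits $b_1,\dots,b_k$ in the basis $|\pm\rangle$. A basis vector then records the label, the points $z_1,\dots,z_k$, and the set $T$ of qubits $b_i$ in state $|-\rangle$. By (3), its amplitude depends on $q$ only through the sign $(-1)^{q\cdot s}$, where $s=\sum_{i\in T}\Phi(z_i)$. Grouping basis vectors by $s$ gives
$$|\psi_q\rangle=\sum_s\sqrt{P(s)}\,(-1)^{q\cdot s}|s\rangle ,$$
with orthonormal vectors $|s\rangle$ that do not depend on $q$. Here $P$ is the law of $\sum_{i\in T}\Phi(z_i)$, the $z_i$ are uniform and independent of $T$, and $\Pr[|T|>j]=W^{>j}(R)/2$.

Fix a query $O$, with entries $O_{s',s}=\langle s'|O|s\rangle$ taken to be zero outside the support of $P$. Let $\Pi$ project onto the vectors $|s\rangle$ with $\ell(s)>j$. Since $\ell(s)\le|T|$,
$$|\langle\psi_q|\Pi O\Pi|\psi_q\rangle|\le W^{>j}(R)/2.\tag{4}$$
The remaining part of the expectation is
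$$\langle\psi_q|(O-\Pi O\Pi)|\psi_q\rangle=\sum_ec_e(-1)^{q\cdot e},\qquad c_e=\sum_{s:\ \min(\ell(s),\ell(s+e))\le j}\sqrt{P(s)P(s+e)}\;O_{s+e,s}.$$

For $e\ne0$, let $A_e=\{s:\ell(s+e)\le\min(\ell(s),j)\}$. Conditioning on $T$ and using $\ell(s)\le|T|$ shows that $P(A_e)\le\beta_j$. For every $s$ in the sum defining $c_e$, either $s$ or $s+e$ lies in $A_e$. The terms indexed by $s$ and $s+e$ have equal modulus. Cauchy–Schwarz therefore gives
$$|c_e|^2\le4\Big(\sum_{s\in A_e}\sqrt{P(s)P(s+e)}\,|O_{s+e,s}|\Big)^2\le4\beta_j\sum_sP(s+e)\,|O_{s+e,s}|^2 .$$
Each row of $O$ has Euclidean norm at most $1$, so $\sum_{e\ne0}|c_e|^2\le4\beta_j$.

By Parseval, Chebyshev and (4), the default answer $c_0$ is valid for all but a $4\beta_j/\eta^2$ fraction of the $q$. By (2), each hypothesis is acceptable for at most a quarter of them. Apply Lemma 1. ∎

The class $\mathcal Q_n$ is $\mathcal F_\Phi$ for $\Phi(z)=zz^\top$, where a symmetric matrix is identified with its upper triangle. For this class the lower bound is met by an efficient algorithm.

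**Theorem 7** (Threshold for quadratic encoders). *Let $R$ be any readout and let $1\le m\le n$ be an integer.*

*(a) If $\tau<\frac12(1-2^{-m})W^{\ge n+m}(R)$, then $n(n+1)/2$ nonadaptive queries to $\mathsf{Qstat}(\tau)$ learn $R\circ\mathcal Q_n$ exactly. Each query uses single-qubit $X$ and $Z$ measurements and polynomial-time classical processing.*

*(b) If $\eta>0$ and $\tau\ge\frac12W^{>n-m}(R)+\eta$, weak learning requires at least $\eta^22^m/60$ queries to $\mathsf{Qstat}(\tau)$.*

*Proof sketch.* For (a), each extracted copy gives a random linear equation in one row of coefficients of $q$, by the derivative measurement of Arunachalam, Bravyi, Dutt and Yoder [11]. For (b), a rank estimate gives $\beta_{n-m}\le6\cdot2^{-m}$. See Appendix A.3. ∎

For odd $j$ and odd $k\ge2j^2$, the tail of majority is known [16, §5.3]:
$$W^{>j}(\mathrm{Maj}_k)=(2/\pi)^{3/2}j^{-1/2}\,\big(1+O(1/j)\big).\tag{5}$$

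**Corollary 2** (Sharp threshold for majority). *Fix $0<\delta<1$. Let $n$ be large, let $k\ge8n^2$ be odd, and put $\tau_*=\sqrt{2/(\pi^3n)}$. Then $\mathrm{Maj}_k\circ\mathcal Q_n$ is exactly learnable with $O(n^2)$ quantum queries if $\tau\le(1-\delta)\tau_*$. Weak learning requires $2^{\Omega(n)}$ quantum queries if $\tau\ge(1+\delta)\tau_*$. Classically, it requires $\Omega(\tau^22^n)$ queries at every tolerance.*

*Proof.* For the upper bound, use Theorem 7(a) and (5) with $m=\sqrt n+O(1)$. For the lower bound, use Theorem 7(b) with odd $n-m=n/(1+\delta)+O(1)$. Then $W^{>n-m}/2=(\sqrt{1+\delta}+o(1))\tau_*$, so we may take $\eta=\Omega(n^{-1/2})$ with $m=\Omega(n)$. The classical bound is Theorem 4. ∎

**Corollary 3** (The square root is optimal). *Fix $0<a<1/2$. For large $n$, there is an explicit balanced class $\mathcal F$ of polynomial-size circuits on $n+1$ bits with the following property. For every odd $k$ above some polynomial in $n$, weakly learning $\mathrm{Maj}_k\circ\mathcal F$ at tolerance $(\log_2|\mathcal F|)^{-1/2+a}$ requires $2^{\Omega(n)}$ quantum queries.*

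The proof is in Appendix A.4.

**Discussion.** The levels in (3) occur in superposition. Deleting high levels of total weight $W$ can change an expectation by order $\sqrt W$. This is the effect behind the tolerance advantage in [1, Theorem 8]. An argument that simply deleted the high levels would therefore prove hardness for majority only above tolerance of order $n^{-1/4}$. Theorem 6 refines the variance method of [6] to show that, for any fixed query, interference between low and high levels is negligible on almost all targets. This gives the correct order $n^{-1/2}$ and its constant.

### 3.3 Learning under smaller symmetry groups

If $R$ is invariant under $G\le S_k$, so is every function in $R\circ\mathcal F$. A transitive group is *primitive* if it preserves no nontrivial partition of $[k]$. Examples include cyclic shifts of prime order and vertex permutations acting on the edges of a complete graph with at least five vertices.

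**Theorem 8** (Dichotomy for primitive groups). *There are absolute constants $C,c>0$ such that the following holds for large $n$. Let $G\le S_k$ be primitive, with $Cn\le k\le\mathrm{poly}(n)$.*

*(a) If $G\in\{A_k,S_k\}$, then for every $G$-invariant $R$ of variance at least $3/4$, the algorithm of Theorem 7(a) learns $R\circ\mathcal Q_n$ exactly at tolerance $c/\sqrt n$.*

*(b) Otherwise, there is a $G$-invariant $R$ of variance at least $3/4$ for which weakly learning $R\circ\mathcal Q_n$ requires $\Omega(\tau^22^{n/2})$ quantum queries whenever $\tau\ge2^{-cn/\log^2k}$.*

*Proof sketch.* Part (a) follows from Lemma 3. Every other primitive group admits an invariant DNF of width $O(\log^2k)$ and variance at least $3/4$. Its Fourier tail is small enough for Theorem 7(b) to apply. The construction is in the spirit of Bourgain and Kalai's work on influences under group symmetries [15]. See Appendix A.5. ∎

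## 4 Conclusion and Open Problems

Pooling a shared encoder lets one quantum statistical query process many copies of the encoder's state. Full permutation symmetry ensures that these copies appear with inverse-polynomial probability, under the bias and variance conditions of Lemma 3. For quadratic encoders, that probability also sets the limit on the tolerance.

Several questions remain. First, our encoders have one output bit, and we do not know the best tolerance for larger latent spaces. Second, the generic learner is efficient only in its number of queries, whereas the quadratic learner is also computationally efficient. Third, Theorem 8 does not classify imprimitive groups. Finally, the items are independent. Overlapping convolutional windows and further rounds of message passing break the tensor structure in (3) and need a different argument.

## References

[1] T. Nguyen, M. Kieferová, A. Abbas. On quantum learning advantage under symmetries. arXiv:2602.02008, 2026.

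[2] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM* 45, 1998.

[3] S. Arunachalam, A. B. Grilo, H. Yuen. Quantum statistical query learning. arXiv:2002.08240, 2020.

[4] B. T. Kiani, T. Le, H. Lawrence, S. Jegelka, M. Weber. On the hardness of learning under symmetries. arXiv:2401.01869, 2024.

[5] M. Zaheer et al. Deep Sets. NeurIPS, 2017.

[6] S. Arunachalam, V. Havlíček, L. Schatzki. On the role of entanglement and statistics in learning. arXiv:2306.03161, 2023.

[7] A. Nietner. Unifying (quantum) statistical and parametrized (quantum) algorithms. arXiv:2310.17716, 2023.

[8] A. Montanaro, C. Shao. Quantum algorithms for learning a hidden graph and beyond. arXiv:2011.08611, 2020.

[9] P. Sen. Random measurement bases, quantum state distinction and applications to the hidden subgroup problem. CCC, 2006.

[10] K.-M. Chung, H.-H. Lin. Sample efficient algorithms for learning quantum channels in PAC model and the approximate state discrimination problem. TQC, 2021.

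[11] S. Arunachalam, S. Bravyi, A. Dutt, T. J. Yoder. Optimal algorithms for learning quantum phase states. TQC, 2023.

[12] J. Bourgain. On the distribution of the Fourier spectrum of Boolean functions. *Israel J. Math.* 131, 2002.

[13] G. Kindler, N. Kirshner, R. O'Donnell. Gaussian noise sensitivity and Fourier tails. *Israel J. Math.* 225, 2018.

[14] R. O'Donnell, J. Wright, Y. Zhou. The Fourier entropy–influence conjecture for certain classes of Boolean functions. ICALP, 2011.

[15] J. Bourgain, G. Kalai. Influences of variables and threshold intervals under group symmetries. *Geom. Funct. Anal.* 7, 1997.

[16] R. O'Donnell. *Analysis of Boolean Functions.* Cambridge University Press, 2014.

[17] A. Maróti. On the orders of primitive groups. *J. Algebra* 258, 2002.

## A Deferred Proofs

### A.1 Proof of Theorem 5

**Estimating the encoder from copies.** We use random measurements, following the idea of [9, 10]. Let $\mu=\langle\phi_f|\phi_h\rangle$. We first show that
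$$1-\mu^2\ge\operatorname{dist}(f,h).\tag{6}$$
Since $h$ is binary, $1-\mu^2=\mathbb E\operatorname{Var}(f\mid h)/\operatorname{Var}f$. The numerator is at least half the error of the best predictor of $f$ from $h$. If that predictor is $h$ or $1-h$, its error is $\operatorname{dist}(f,h)$, and (6) follows from $\operatorname{Var}f\le1/4$. If it is constant, its error is at least $\operatorname{Var}f$, so $1-\mu^2\ge1/2\ge\operatorname{dist}(f,h)$.

For a standard Gaussian vector $\xi\in\mathbb R^\Sigma$, we have $\mathbb E|\xi\rangle\langle\xi|=I$. These operators therefore form a measurement. On $|\phi_f\rangle$, its outcome has density $\langle\xi,\phi_f\rangle^2$ relative to Gaussian measure. Measure $t$ copies and select an encoder of maximum likelihood.

Apply Markov's inequality to the square root of the likelihood ratio. A given $h$ is then selected with probability at most $(\mathbb E|XY|)^t$, where $X,Y$ are standard Gaussians with correlation $\mu$. The Hermite coefficients $a_i$ of $|x|$ vanish for odd $i$ and satisfy $a_0^2=2/\pi$ and $\sum_i a_i^2=1$. With (6), this gives
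$$\mathbb E|XY|=\sum_ia_i^2\mu^i\le\frac2\pi+\Big(1-\frac2\pi\Big)\mu^2\le1-\frac{\operatorname{dist}(f,h)}3 .$$
Put $\gamma_0=\gamma/128$. The selected $h$ has $\operatorname{dist}(f,h)>\gamma_0$ with probability at most $|\mathcal F|e^{-\gamma_0t/3}\le\gamma_0$. Hence $\mathbb E\operatorname{dist}(f,h)\le2\gamma_0$.

**The queries.** For $x,x'\in\Sigma$, define a query as follows. Perform the measurement of Lemma 2. If it yields at least $t$ copies, compute $h$ from the first $t$ and output $(-1)^{h(x)+h(x')}$. Otherwise output $0$. The expectation is
$$\tfrac12W_{p_f}^{\ge t}(R)\,(-1)^{f(x)+f(x')}\big(1-2\theta(x,x')\big),$$
where $\theta(x,x')=\Pr_h[h(x)\oplus h(x')\ne f(x)\oplus f(x')]$. Call a pair *good* if $\theta\le1/4$. On a good pair, every valid answer has sign $(-1)^{f(x)+f(x')}$.

Two encoders at distance $d$ disagree on the XOR of a random pair with probability $2d(1-d)\in[d,2d]$. Thus $\mathbb E\theta\le4\gamma_0$, and a random pair is bad with probability at most $16\gamma_0=\gamma/8$.

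**The output.** Query $Q=O(\gamma^{-1}\log|\mathcal F|)$ independent pairs from $\mathcal D^2$. Return an encoder whose XORs disagree least often with the signs of the answers. By Chernoff bounds and a union bound, both of the following hold with probability at least $0.9$:

- Fewer than $\gamma Q/4$ pairs are bad.
- Every $f'$ with $\operatorname{dist}(f,f')>\gamma$ disagrees with $f$ on more than $\gamma Q/2$ pairs.

Then $f$ disagrees with fewer than $\gamma Q/4$ answers, and every such $f'$ disagrees with more than $\gamma Q/4$. No such $f'$ is returned. ∎

### A.2 Proof of Lemma 3

We use two standard facts. A binomial law with standard deviation $\sigma$ is unimodal, and its atoms are at most $1/\sigma$. A unimodal law on $\mathbb Z$ with largest atom $\pi_*$ is at total variation distance $\pi_*$ from its shift by one. Convolving a $\{0,1\}$-valued function with that law therefore gives a $\pi_*$-Lipschitz function.

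Write $R(y)=1-2r(|y|)$ with $r$ taking values in $\{0,1\}$, and let $W=W_p^{\ge t}(R)$. Put
$$s=\sqrt{p(1-p)},\qquad b=\Big\lfloor\frac{v^2k}{600t}\Big\rfloor,\qquad\sigma=s\sqrt{k-b},\qquad\delta=\sqrt{\frac b{k-b}} .$$
The hypothesis and $v\le1$ give
$$s\sqrt b\ge8,\qquad512\,tb\le k-b,\qquad\frac v{\sqrt{1200t}}\le\delta\le\frac v{24}.$$

Let $y,y'\in\{0,1\}^b$ be independent $p$-biased strings, each conditioned to have weight within $2s\sqrt b$ of $bp$. By Chebyshev's inequality, each conditioning event has probability at least $3/4$. Let $A,A'$ be their weights. Let $z\in\{0,1\}^{k-b}$ be an independent $p$-biased string of weight $U$. We bound
$$J=\Pr[r(U+A)\ne r(U+A')]$$
from both sides.

**Step 1: $J\le4W/3$.** Fix $y,y'$ and set $\Delta(z)=r(|z|+A)-r(|z|+A')\in\{0,\pm1\}$. Let $\mathbb E_C$ average over a set $C$ of $256b$ coordinates of $z$. The Lipschitz bound gives
$$|\mathbb E_C\Delta|\le\frac{|A-A'|}{16s\sqrt b}\le\frac14 .$$
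Since $|\Delta|=\Delta^2$,
$$\sum_{T\cap C=\emptyset}\widehat\Delta_p(T)^2=\mathbb E[\Delta\cdot\mathbb E_C\Delta]\le\tfrac14\|\Delta\|_2^2 .$$
A set $T$ with $|T|<t$ avoids a uniformly random $C$ with probability at least $1-256bt/(k-b)\ge1/2$. Averaging over $C$ shows that at least half of $\|\Delta\|_2^2$ lies on levels at least $t$.

Let $H$ be the part of the $k$-bit function $r(|\cdot|)$ on levels at least $t$, so $\|H\|_2^2=W/4$. The function $\Delta$ differs from $H(y,\cdot)-H(y',\cdot)$ by a polynomial of degree less than $t$. Hence
$$\|\Delta\|_2^2\le2\,\|H(y,\cdot)-H(y',\cdot)\|_2^2 .$$
Now average over $y,y'$. They are independent and identically distributed, with density at most $4/3$ relative to the $p$-biased measure. Therefore
$$J\le4\,\mathbb E_y\|H(y,\cdot)\|_2^2\le4\cdot\tfrac43\cdot\tfrac W4=\tfrac43W .$$

**Step 2: $J=\Omega(v^{5/2}/\sqrt t)$.** Let $M(w)=\mathbb E\,r(w+A)$. Then $J=2\,\mathbb E[M(U)(1-M(U))]$, and $M$ is $4/(3s\sqrt b)$-Lipschitz.

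Let $A_0\sim\mathrm{Bin}(b,p)$ be independent of $U$. The variance assumption gives $\mathbb E\,r(U+A_0)\in[v/4,1-v/4]$. The map $a\mapsto\mathbb E\,r(U+a)$ is $1/\sigma$-Lipschitz, and $\mathbb E|A-A_0|\le3s\sqrt b$. Replacing $A_0$ by $A$ thus changes the mean by at most $3\delta\le v/8$. Hence
$$\mathbb EM(U)\in[v/8,\,1-v/8].$$

If $\Pr[M(U)\ge3/4]<v/16$, then $\mathbb E[M(U);\,M(U)<3/4]\ge v/16$, so $J\ge v/32$. The same bound holds if $\Pr[M(U)\le1/4]<v/16$.

Otherwise both events have probability at least $v/16$. By Chebyshev's inequality, all but $v/32$ of the mass of $U$ lies within $\sigma\sqrt{32/v}$ of its mean. That interval contains at most $13\sigma/\sqrt v$ integers. Each of the two events therefore contains an integer of probability at least $v^{3/2}/(416\sigma)$. By unimodality, every integer between these two points has at least that probability.

Between the two points, $M$ crosses the interval $(1/4,3/4)$. By its Lipschitz bound, it takes values in that interval on at least $3s\sqrt b/8-1\ge s\sqrt b/4$ integers. Hence
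$$J\ge2\cdot\frac3{16}\cdot\frac{s\sqrt b}4\cdot\frac{v^{3/2}}{416\,\sigma}=\Omega(v^{3/2}\delta)=\Omega(v^{5/2}/\sqrt t).$$
The two steps prove the lemma. ∎

### A.3 Proof of Theorem 7

**Part (a).** Write $q(z)=\sum_{a\le c}q_{ac}z_az_c$, and set $q_{ca}=q_{ac}$. To learn $q_{ac}$, measure the label, every $b$-qubit, and coordinate $a$ of every $z$-register in the $X$ basis. Measure all other qubits in the $Z$ basis.

By (3), the label and the $b$-qubits reveal a set $T$ of items whose $z$-registers are in the state $2^{-n/2}\sum_z(-1)^{q(z)}|z\rangle$. We have $|T|\ge n+m$ with probability $W^{\ge n+m}(R)/2$. For each item in $T$, the $Z$ outcomes $(z_i)_{i\ne a}$ are uniform, and the $X$ outcome is
$$q_{aa}+\sum_{i\ne a}q_{ai}z_i .$$
This is a linear equation in the $n$ unknowns $q_{a1},\dots,q_{an}$.

A nonzero affine function vanishes at a random point with probability at most $1/2$. So $n+m$ such equations have a unique solution except with probability at most $2^n2^{-n-m}=2^{-m}$. Output $(-1)^{q_{ac}}$ when the solution is unique, and $0$ otherwise. The expectation has sign $(-1)^{q_{ac}}$ and modulus at least $\frac12(1-2^{-m})W^{\ge n+m}(R)>\tau$. Every valid answer therefore reveals $q_{ac}$.

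**Part (b).** Put $j=n-m$. Since $\ell(S)\ge\operatorname{rank}S$, Theorem 6 reduces the claim to the following estimate. For every nonzero symmetric matrix $E$, every $t\ge0$, and $S=\sum_{i=1}^tz_iz_i^\top$ with independent uniform $z_i\in\mathbb F_2^n$,
$$\Pr[\operatorname{rank}(S+E)\le\min(t,j)]\le6\cdot2^{-m}.\tag{7}$$
Let $K=\ker(S+E)$ and $N=\{w:z_i\cdot w=0\text{ for all }i\}$.

*The case $K\not\subseteq N$.* Fix $w$ and condition on the values $z_i\cdot w$, with at least one equal to $1$. Then
$$(S+E)w=Ew+\sum_{i:\,z_i\cdot w=1}z_i .$$
One of the summands is uniform on an affine hyperplane and independent of the others. The sum thus vanishes with probability at most $2^{1-n}$, which gives $\mathbb E|K\setminus N|\le2$. If the rank is at most $j$ and $K\not\subseteq N$, then $|K\setminus N|\ge|K|/2\ge2^{m-1}$. By Markov's inequality, this case contributes at most $4\cdot2^{-m}$.

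*The case $K\subseteq N$.* Every $w\in K$ has $Sw=0$, and hence $Ew=0$. So $K$ is orthogonal to $z_1,\dots,z_t$ and to a fixed nonzero row $z_0$ of $E$. It follows that
$$\operatorname{rank}(S+E)\ge\dim\operatorname{span}(z_0,\dots,z_t).$$
The event in (7) then forces $z_0,\dots,z_{\min(t,j)}$ to be linearly dependent. This has probability at most $\sum_{i=1}^j2^{i-n}\le2\cdot2^{-m}$.

Adding the two cases proves (7). ∎

### A.4 Proof of Corollary 3

Let $j$ be the least odd integer above $n^{1/a}$. Take $Z=\mathbb F_{2^n}$ and $\Phi(z)=(1,z,\dots,z^{4j+1})$, written in bits. By the Vandermonde determinant, any $4j+2$ distinct points have linearly independent images. The class $\mathcal F=\mathcal F_\Phi$ has polynomial-size circuits, and $\log_2|\mathcal F|\le(4j+2)n$.

We claim that $\beta_j\le3(j+1)^22^{-n}$. Let $t'=\min(t,j+1)$. Condition on the points $z_i$ with $i>t'$ and absorb their images into $e$. If the event defining $\beta_j$ can still occur, the resulting $e$ is the sum of $\Phi$ over a fixed set $B$ of at most $2j+1$ points. When $t\le j$, the vector $e$ is unchanged, so $B$ is nonempty.

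Except with probability $3(j+1)^22^{-n}$, the points $z_1,\dots,z_{t'}$ are distinct and lie outside $B$. The total sum is then represented by a set of more than $\min(t,j)$ and at most $3j+2$ points. A second representation by at most $\min(t,j)$ points would give a nontrivial relation among at most $4j+2$ images. This is impossible, which proves the claim.

For large $n$, the stated tolerance is at least $(6jn)^{-1/2+a}\ge j^{-1/2}$. For odd $k\ge2j^2$, equation (5) gives $W^{>j}(\mathrm{Maj}_k)/2\le1/(2\sqrt j)$. Theorem 6 with $\eta=1/(2\sqrt j)$ now gives $\Omega(2^n/j^3)$ queries. ∎

### A.5 Proof of Theorem 8

**Part (a).** For $k\ge3$, every binary string is fixed by some transposition. An $A_k$-invariant readout is therefore symmetric. Apply Lemma 3 with $p=1/2$, $v=3/4$ and $t=n+1$, and then Theorem 7(a) with $m=1$.

**Part (b).** Let $L=\log_2k$.

*A tuple with few images.* We first find a tuple of $w=O(L^2)$ distinct coordinates with at most $2^w/4$ images under $G$. If $\log_2|G|=O(L^2)$, any tuple of length $\lceil\log_2|G|\rceil+2$ will do.

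By Maróti's theorem [17, Theorem 1.1], a primitive group of degree $k>24$ satisfies one of two alternatives:

- It has order less than $k^{1+L}$.
- It lies between $A_m^r$ and $S_m\wr S_r$, acting on $r$-tuples of $l$-subsets of $[m]$, with $k=\binom ml^r$.

The first alternative is already covered. In the second, we may assume $1\le l\le m/2$. The case $lr=1$ gives $A_k$ or $S_k$, so $lr\ge2$. We also have $r\log_2m\le L$, $lr\le L$ and $rm\le k$.

Put $a=\lceil3L\rceil$. If $m<2a+l$, then $\log_2|G|\le rm\log_2m+r\log_2r=O(L^2)$, which is again covered.

Otherwise, view each coordinate as a subset of $[r]\times[m]$ with $l$ elements in each row. Fix $lr-2$ of its elements, and let the other two range over two disjoint sets of size $a$ in the appropriate rows, avoiding the fixed elements. This gives $w=a^2$ distinct coordinates. Their images are determined by the images of $lr-2+2a$ elements of $[r]\times[m]$. The tuple therefore has at most $k^{L+2a}=2^{L^2+2aL}\le2^{a^2}/4$ images.

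*The readout.* For each pattern in $\{0,1\}^w$, consider the event that some image of the tuple carries that pattern. This event is $G$-invariant, is a DNF of width $w$, and has probability at most $1/4$. Together these events cover $\{0,1\}^k$. Add them one at a time until their union first has probability at least $1/4$. That probability is then at most $1/2$. The $\pm1$ indicator $R$ of the union is thus a $G$-invariant DNF of width $w$ and variance at least $3/4$.

*The lower bound.* A DNF of width $w$ has Fourier weight at most $\epsilon$ above degree $O(w\log(1/\epsilon))$ [16, §4.4]. Hence $W^{>\lfloor n/2\rfloor}(R)\le2^{-cn/\log^2k}\le\tau$ for a suitable absolute constant $c$. Theorem 7(b), with $m=\lceil n/2\rceil$ and $\eta=\tau/2$, gives at least $\tau^22^{n/2}/240$ queries. ∎
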